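\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\B}{\mathcal{B}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\vars}{\mathit{vars}}
\newcommand{\pr}[1]{\mathsf{#1}}

\title{When can invariants be removed\\ from confluent CHR programs?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Confluence under an invariant and modulo an equivalence were introduced for Constraint Handling Rules (CHR) because useful programs fail the classical confluence test. We ask whether these notions also allow more to be computed. Call a program classical if it terminates on all states and its critical pairs have joins that respect the identity of the constraints visible to propagation rules. We give a terminating six-rule program, confluent under an invariant, whose answers are produced by no classical program, whatever auxiliary predicates and first-order built-ins it uses. The reason is that a classical program lifts the symmetries of a query to its answer, up to a defect governed by a fixed finite set of primes. Conversely, an effective specification has a classical program if its symmetries lift with kernels whose orders involve only finitely many primes. When the symmetries of each answer that fix the query variables form a nilpotent group, the two results give an exact characterization.
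\end{abstract}

\section{Introduction}
A program in Constraint Handling Rules, CHR~\cite{book}, is confluent when the order of rule applications has no influence on the outcome. For a terminating program this can be tested on finitely many critical pairs~\cite{abd,afm}. The test concerns all states, including those that no intended query leads to, and many sensible programs fail it. Two remedies have been studied. An invariant restricts attention to the intended states~\cite{dss}, and an equivalence identifies outcomes that are equally good~\cite{ck17}. In general, both come at the price of losing the finite test.

Christiansen and Kirkeby~\cite{ck18} develop a meta level proof method for the two notions. They also consider an alternative, which is to transform the program until the invariant is no longer needed. They set it aside, since the transformations they examine cannot express all invariants. This leaves open whether a more ingenious transformation always exists. If it did, invariants would be a convenience that adds nothing to what confluent programs can compute. We show that it does not exist, and we identify the obstacle.

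\begin{example}\label{ex:ring}
The following program reads a ring of $n$ variables and winds a ring of $n^2$ new variables around it.
\begin{verbatim}
go, e(X,Y)           <=> walk(X,Y,[X]).
walk(X,Y,L), e(Y,Z)  <=> walk(X,Z,[Y|L]).
walk(X,X,L)          <=> wind(L,L,[],U,U).
wind(L,[_|C],[],U,V) <=> wind(L,C,L,U,V).
wind(L,C,[X|R],U,V)  <=> arc(X,W,V), wind(L,C,R,U,W).
wind(L,[],[],U,V)    <=> U=V.
\end{verbatim}
It terminates on all states: the fourth and fifth rules shorten lists lexicographically, and the others consume constraints that are in finite supply. For $n,k\geq1$, let
\begin{eqnarray*}
Q_n&=&\{\texttt{go}\}\cup\{\texttt{e}(X_i,X_{i+1})\mid i\in\Z_n\},\\
A_{n,k}&=&\{\texttt{arc}(X_{j\bmod n},Y_j,Y_{j+1})\mid j\in\Z_{nk}\}.
\end{eqnarray*}
From $Q_n$, the only choice is the edge at which the walk begins, and every choice leads to $A_{n,n}$ up to the names of the $Y_j$. The program is therefore confluent under the invariant ``reachable from some $Q_n$''.

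We shall see that no classical program turns every $Q_n$ into $A_{n,n}$. On the other hand, there are classical programs that wind the ring $2$, $n+1$ or $6^n$ times.
\end{example}

\subsection{Related work}
Confluence under an invariant was introduced for CHR by Duck et al.~\cite{dss}. Proof methods that also cover equivalences are given in~\cite{ck17,ck18,ck18b,gf}, and Campbell and Plump~\cite{cp} study the corresponding notion for graph transformation. These works ask how to verify a given program. Completion~\cite{af} tries to repair a program by adding rules, and may fail. We know of no earlier result that excludes all repairs, including those with new predicates.

Bergstra and Tucker~\cite{bt} showed that every computable data type has a finite complete term rewriting system with hidden functions. This might suggest that auxiliary symbols always suffice. CHR states, however, are unordered and contain variables, so they can have symmetries, whereas ground terms have none. Squier~\cite{sq,sok} used critical branchings to show that certain monoids have no finite complete presentation. Our negative result borrows his idea that the joins of critical branchings control all derivations. The obstruction we obtain concerns finite groups of symmetries, and it is unaffected by hidden symbols.

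The closest results come from database theory. Abiteboul and Kanellakis~\cite{ak} considered transformations that are determined up to the names of new objects, and found that their query language could not express all of them. Van den Bussche et al.~\cite{vdb} characterized the expressible ones by the existence of a homomorphism that extends automorphisms of the input to the output. That condition is the case $\pi=\emptyset$ of Definition~\ref{def:lift} below, and our construction of new variables as orbits is in the spirit of their work. Their languages proceed by symmetric steps. A confluent program may break symmetries along the way, and it turns out to be able to compute strictly more.

\subsection{Contributions}
A task specifies the permitted queries and the acceptable answers. Answers are read from designated output predicates and do not bind query variables. Other constraints may remain in the final state. We prove the following.
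\begin{itemize}
\item For every classical program there is a finite set $\pi$ of primes such that the symmetries of a query lift to its answer, modulo the subgroup generated by $\pi$-elements (Theorem~\ref{th:neg}). This shows that the invariant of Example~\ref{ex:ring} cannot be removed.
\item An effective task whose symmetries lift modulo $\pi$-groups, for one finite $\pi$, is solved by a classical program whose only built-in is syntactic equality (Theorem~\ref{th:pos}). This program uses propagation rules, and no claim is made about its efficiency.
\item For effective tasks with nilpotent kernels, the two conditions coincide (Theorem~\ref{th:main}).
\end{itemize}
It follows that invariants can always be removed from terminating programs over syntactic equality whose answers have no new variables, or have bounded degree (Corollary~\ref{co:inv}).

\subsection{Overview}
Section~\ref{sec:basic} introduces tasks and their symmetry groups, and Section~\ref{sec:chr} gives the semantics of CHR and defines classical programs. The negative result is proved in Section~\ref{sec:neg} and the positive one in Section~\ref{sec:pos}. Section~\ref{sec:main} combines them, and Section~\ref{sec:concl} lists what remains open.

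\section{Basic concepts, tasks and symmetries}\label{sec:basic}
We assume an infinite supply of \emph{free} function symbols of each arity, and disjoint finite sets of \emph{input} and \emph{output predicates}. A \emph{query} $Q$ is a non-empty finite multiset of input atoms, and an \emph{answer} $A$ is a finite multiset of output atoms, both built from variables and free symbols. The variables of $A$ that do not occur in $Q$ are \emph{local}.

A \emph{task} $\T$ is a set of pairs $(Q,A)$ over a finite signature, closed under renaming of variables. Its \emph{domain} is the set of queries that occur in it. It is \emph{effective} if it is recursively enumerable and its domain is decidable. A program with an invariant and an equivalence gives rise to a task: the invariant determines the domain, and the equivalence determines which answers are as good as the computed one.

All groups in this paper are finite. For a set $\pi$ of primes, a \emph{$\pi$-group} or \emph{$\pi$-element} is one whose order has all its prime divisors in $\pi$.

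\begin{definition}\label{def:lift}
Let $G(Q)$ be the group of permutations of $\vars(Q)$ that leave $Q$ unchanged. Let $E(Q,A)$ be the group of permutations of $\vars(Q)\cup\vars(A)$ that leave both $Q$ and $A$ unchanged. The \emph{kernel} $K(Q,A)$ is the kernel of the restriction map $E(Q,A)\to G(Q)$. The pair $(Q,A)$ is \emph{$\pi$-liftable} if some subgroup of $E(Q,A)$ maps onto $G(Q)$ and meets $K(Q,A)$ in a $\pi$-group.
\end{definition}

\begin{example}[Cont.\ Ex.~\ref{ex:ring}]\label{ex:groups}
For $(Q_n,A_{n,k})$, all symmetries are rotations. The restriction map is the reduction $\Z_{nk}\to\Z_n$, and the kernel is cyclic of order $k$. The subgroup generated by a divisor $d$ of $nk$ maps onto $\Z_n$ exactly when $\gcd(d,n)=1$, and it then meets the kernel in a group of order $k/d$. Thus the pair is $\pi$-liftable if and only if $\pi$ contains every prime divisor of $\gcd(n,k)$.
\end{example}

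We use three standard facts about groups; see~\cite{hup}.
\begin{enumerate}
\item[(G1)] The $\pi$-elements of a nilpotent group form a subgroup.
\item[(G2)] If $E\to C$ is onto and no proper subgroup of $E$ maps onto $C$, then the kernel lies in the Frattini subgroup of $E$, and so is nilpotent.
\item[(G3)] (Gasch\"utz) Let $K$ be an abelian normal $p$-subgroup of $D$, and let $K\leq D'\leq D$ with $[D:D']$ prime to $p$. If $K$ has a complement in $D'$, it has one in $D$.
\end{enumerate}

\section{Constraint Handling Rules}\label{sec:chr}
\subsection{Syntax}
A \emph{program} is a finite set of rules
$H_1\,\texttt{\char92}\,H_2\;\texttt{<=>}\;\mathit{Guard}\,\texttt{|}\,\mathit{Body}$.
The kept head $H_1$ and the removed head $H_2$ consist of user constraints and are not both empty. The guard consists of built-ins, and the body may contain constraints of both sorts. When $H_2$ is empty, the rule is a \emph{propagation} and is written with \texttt{==>}. When $H_1$ is empty, it is a \emph{simplification}. A predicate is \emph{watched} if it occurs in the head of a propagation rule.

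The built-ins are described by a consistent first-order theory $\B$ that includes Clark's equality theory for the free symbols. It need not be decidable. A program is \emph{pure} if $\B$ is just this equality theory.

\subsection{The logic-based semantics with tokens}
We use the logic-based semantics, with the usual tokens that prevent a propagation rule from firing twice on the same constraints~\cite{abd,dsbh}. The built-ins of a body are added to the built-in store at once. It is convenient to name the argument positions of the constraints, so that a state is described by a single formula.

\begin{definition}
A \emph{state} consists of the following.
\begin{itemize}
\item A finite set of \emph{identifiers}. Each identifier $i$ has a user predicate and a tuple $z_i$ of variables that stand for its arguments.
\item A set of \emph{global variables}, and a set of \emph{global identifiers}. The latter must have watched predicates.
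\item An existentially quantified conjunction $\varphi$ of built-ins, taken up to equivalence in $\B$. Its free variables are among the $z_i$ and the global variables.
\item A set of \emph{pending} tokens. A \emph{token} is a propagation rule together with a tuple of distinct identifiers that have the predicates of its head.
\end{itemize}
All states with unsatisfiable $\varphi$ are identified with the final state $\mathit{failure}$. An \emph{isomorphism} between states with the same global variables and identifiers is a bijection of identifiers that fixes the global ones and preserves predicates, formula and pending tokens.
\end{definition}

A \emph{redex} $\rho$ is a rule, with head $H$ and variables $\bar x$, together with a tuple $\bar\imath$ of distinct identifiers having the predicates of $H$, such that $\varphi$ entails
$$\mathit{app}_\rho\;=\;\exists\bar x\,(z_{\bar\imath}=H\land\mathit{Guard}).$$
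Here $z_{\bar\imath}=H$ equates corresponding arguments. For a propagation rule, the token $\rho$ must also be pending.

A \emph{transition} by $\rho$ deletes the identifiers of the removed head and chooses new, non-global identifiers for the user constraints of the body. It conjoins to $\varphi$ the equations $z_{\bar\imath}=H$, the guard, the built-ins of the body and the equations for the arguments of the new identifiers. It then quantifies $\bar x$ and the argument variables of the deleted identifiers. The token $\rho$, if any, and the tokens containing a deleted identifier are dropped. All tokens containing a new identifier become pending. A \emph{derivation} is a sequence of transitions, and it is \emph{complete} if it ends in a final state.

An \emph{initial state} for $Q$ has an identifier $i$ for each constraint $p(\bar t_i)$ of $Q$, and the formula $\bigwedge_i z_i=\bar t_i$. Its global variables are $\vars(Q)$, it has no global identifiers, and all tokens are pending. Consider a final state reached from it, and quantify in its formula the argument variables of all non-output identifiers. The state \emph{has answer} $A$ if its output identifiers $i$ can be matched one-to-one with the constraints $q(\bar u_i)$ of $A$, preserving predicates, so that the resulting formula is equivalent to $\exists\bar y\bigwedge_i z_i=\bar u_i$, where $\bar y$ are the local variables of $A$. The tuples $\bar u_i$ are then unique up to a simultaneous renaming of $\bar y$. Indeed, substituting new constants for the variables shows that any two candidates are instances of each other.

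A program \emph{solves} a task $\T$ if, for each $Q$ in the domain, all derivations from $Q$ are finite and each final state reached has an answer $A$ with $(Q,A)\in\T$. The program may use any auxiliary symbols.

\subsection{Critical states and classical programs}
\begin{definition}
A program is \emph{classical} if it is terminating and confluent up to isomorphism on all states.
\end{definition}
We recall why this is the property checked by the finite test. A \emph{context} $C$ for a state $c$ with formula $\varphi$ and global variables $W$ supplies the following.
\begin{itemize}
\item A set $S_0$ of further identifiers.
\item Global variables, disjoint from $W$, and global identifiers, taken from $S_0$ and the global identifiers of $c$.
\item A formula $\chi$ in $W$, the global variables of $C$, and the $z_i$ with $i\in S_0$.
\item A set $T_0$ of tokens over $S_0$ and the global identifiers of $c$, none of which is pending in $c$.
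\end{itemize}
The state $C[c]$ has the identifiers of both parts and the formula $\exists W(\varphi\land\chi)$. Its pending tokens are those of $c$, those of $T_0$, and all tokens that contain both an identifier of $S_0$ and a non-global identifier of $c$. For $d$ reachable from $c$, we define $C[d]$ in the same way, omitting whatever in $C$ refers to deleted identifiers. New identifiers are always chosen outside $C$.

For a set $R$ of redexes, the \emph{critical state} $c(R)$ has the identifiers used in $R$, of which all the watched ones are global. It has a copy $w_i$ of each $z_i$ as global variables, and the formula $\bigwedge_i z_i=w_i\land\bigwedge_{\rho\in R}\mathit{app}_\rho$. Its pending tokens are the propagation redexes in $R$.

\begin{lemma}\label{lm:ctx}
(a) As long as failure is not reached, a derivation from $c$ to $d$ gives a derivation from $C[c]$ to $C[d]$ with the same redexes and new identifiers. An isomorphism $d\to d'$ between states reachable from $c$ extends by the identity to an isomorphism $C[d]\to C[d']$.

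(b) If $R$ is a set of redexes of $s$, then $s=C[c(R)]$ for some context $C$.
\end{lemma}
\begin{proof}
(a) The formula $\chi$ contains no argument variable of $c$ or $d$. Hence the operation $\exists W(\,\cdot\land\chi)$ preserves the entailment of $\mathit{app}_\rho$ and commutes with the update of the formula. The token that is fired does not belong to $T_0$. A token containing a new identifier either lies within $d$ or contains an identifier of $S_0$, so it is pending in $C[d]$. An isomorphism fixes the global identifiers, and therefore preserves each of the three sorts of tokens.

(b) Let $S_0$ and $T_0$ be the remaining identifiers and pending tokens of $s$. Let $\chi$ be the formula of $s$ with $w_i$ in place of $z_i$ for the identifiers of $c(R)$. The claim follows because the formula of $s$ entails each $\mathit{app}_\rho$. \qed
\end{proof}

By Lemma~\ref{lm:ctx} and Newman's Lemma~\cite{new}, a terminating program is classical exactly when the two transitions from each $c(\{\rho,\rho'\})$ are joinable. Following~\cite{ck18}, we call such a pair of transitions a \emph{corner}.

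Global identifiers play the role that interfaces have in graph rewriting~\cite{bon}: they ensure that a join remains a join in every context.\footnote{Consider the rules \texttt{p \char92{} p <=> true} and \texttt{p, b ==> c}. The two ways of reducing \texttt{p, p} agree if the identifiers may be exchanged. They are not joinable next to a \texttt{b} that has been propagated with just one of the two.} A program without propagation rules has neither tokens nor global identifiers, and then ``classical'' means terminating and confluent in the usual sense.

\section{Why invariants cannot always be removed}\label{sec:neg}
A derivation may destroy the symmetries of its query. Confluence restores each of them in the answer, but there is no evident reason why it should do so in a way that respects composition. We show that any failure to respect composition originates in states of bounded size.

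\begin{theorem}\label{th:neg}
For every classical program, over any theory $\B$ as above, there is a finite set $\pi$ of primes with the following property. Whenever the program gives the answer $A$ to a query $Q$, some subgroup of $E(Q,A)$ maps onto $G(Q)$ and meets $K(Q,A)$ in the subgroup generated by the $\pi$-elements of $K(Q,A)$.
\end{theorem}
\begin{proof}
Call a non-failed state \emph{small} if it is reachable from some $c(R)$ with $|R|\leq3$. Up to renaming there are finitely many such $c(R)$, and a state has finitely many redexes. By termination and K\"onig's Lemma, there is a bound $N$ on the number of identifiers of a small state. Let $\pi$ be the set of primes that are at most $N$.

Fix $Q$ and $A$, and write $G$, $E$, $K$ for their groups. Let $M$ be generated by the $\pi$-elements of $K$. It is normal in $E$, and the order of $K/M$ is prime to $N!$. It suffices to find a homomorphism $G\to E/M$ that is a section of $E/M\to G$.

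Let $\mathcal S$ be the set of states reachable from the initial states for $Q$. By confluence, none of them is failed and all the final ones have answer $A$. A \emph{symmetry} $\theta\colon s\to s'$ \emph{over} $\gamma\in G$ is a bijection of identifiers which, together with the renaming $\gamma$ of global variables, turns $s$ into $s'$; we regard $\gamma$ as part of $\theta$. Isomorphisms are the symmetries over $1$. Transitions $e$ from $s$ and $e'$ from $s'$ \emph{correspond} under $\theta$ if $\theta$ maps the redex of $e$ to that of $e'$. In that case $\theta$ induces a symmetry between their targets, which we denote by $\theta^e$.

We shall give each transition in $\mathcal S$ a label $\Phi(e)\in K/M$, and each symmetry over $\gamma$ a label $\Phi(\theta)\in E/M$ that maps to $\gamma$. The label of a derivation is the product of the labels of its transitions, from right to left. We require the following.
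\begin{enumerate}
\item[(L1)] $\Phi(\theta'\theta)=\Phi(\theta')\Phi(\theta)$.
\item[(L2)] $\Phi(\theta^e)\Phi(e)=\Phi(e')\Phi(\theta)$ whenever $e$ and $e'$ correspond under $\theta$.
\item[(L3)] Let $s=C[c]\in\mathcal S$ with $c$ small. Let $\lambda,\lambda'$ be complete derivations from $c$, and $\iota$ an isomorphism from the end of $\lambda$ to the end of $\lambda'$. Then $\Phi(\iota)\Phi(\lambda)=\Phi(\lambda')$.
\end{enumerate}
In (L3) and below, derivations and isomorphisms are placed in the context $C$ by Lemma~\ref{lm:ctx} before their labels are taken.

When $c$ is final, (L3) follows from (L1). In that case $\iota$ is a permutation of at most $N$ identifiers. So $\Phi(\iota)$ is an element of $K/M$ whose order divides $N!$, and hence $\Phi(\iota)=1$. This is the only place where $\pi$ is used.

The labels are constructed by induction on the \emph{height} of a state, which is the greatest length of a derivation from it. Symmetries preserve height.

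\smallskip\noindent\emph{Final states.}
For each final state $f$, choose a matching $a_f$ of its output identifiers with $A$ as in the definition of answers. Let $\theta\colon f\to f'$ be a symmetry over $\gamma$. By uniqueness of answers, there is exactly one $\varepsilon\in E$ that extends $\gamma$ and satisfies $\varepsilon(a_f(i))=a_{f'}(\theta(i))$ for all output identifiers $i$. Put $\Phi(\theta)=\varepsilon M$. Then (L1) holds.

\smallskip\noindent\emph{Transitions.}
Let $s$ have positive height, and assume that the labels are defined and satisfy (L1)--(L3) at all states of smaller height. Let $e,e'$ be transitions from $s$, with redexes $\rho,\rho'$. A \emph{join} of $e$ and $e'$ consists of a decomposition $s=C[c]$ with $c$ small, complete derivations $e\lambda$ and $e'\lambda'$ from $c$, and an isomorphism $\iota$ between their ends. A join with $c=c(\{\rho,\rho'\})$ exists, by Lemma~\ref{lm:ctx} and confluence. The \emph{value} of a join is
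$$w(e,e')\;=\;\Phi(\lambda')^{-1}\,\Phi(\iota)\,\Phi(\lambda)\;\in\;K/M.$$
We claim that it depends only on $e$ and $e'$.

First keep $C$ and $c$ fixed, and consider another join $(\mu,\mu',\kappa)$. By confluence there is an isomorphism $\sigma$ from the end of $\lambda$ to the end of $\mu$. Put $\sigma'=\kappa\sigma\iota^{-1}$. By (L3) at the targets of $e$ and $e'$, we have $\Phi(\mu)=\Phi(\sigma)\Phi(\lambda)$ and $\Phi(\mu')=\Phi(\sigma')\Phi(\lambda')$. By (L1), the two values agree.

Next we compare $c$ with $c(\{\rho,\rho'\})$. Take a join $(\lambda,\lambda',\iota)$ in the latter. By Lemma~\ref{lm:ctx}, it gives two derivations from $c$ whose ends are related by $\iota$. Complete the first by a derivation $\nu$, and the second by a corresponding derivation $\nu'$. This gives a join in $c$, with an induced isomorphism $\iota^\nu$. Seen in $s$, the transitions of $\lambda,\lambda'$ and the map $\iota$ are the same whether or not we pass through $c$. Repeated use of (L2) gives $\Phi(\iota^\nu)\Phi(\nu)=\Phi(\nu')\Phi(\iota)$, so the value is unchanged. This proves the claim.

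Given three transitions $e,e',e''$ from $s$, we can compute all three values in $c(\{\rho,\rho',\rho''\})$. We use one complete derivation for each transition, and isomorphisms $\iota$, $\iota'$ and $\iota'\iota$. This yields
$$w(e',e'')\,w(e,e')\;=\;w(e,e'').$$
Choose one transition $e_0$ from $s$ and put $\Phi(e)=w(e_0,e)$. Then
\begin{equation}\label{eq:w}
w(e,e')\,\Phi(e)=\Phi(e'),
\end{equation}
which is (L3) at $s$ for all non-final $c$.

\smallskip\noindent\emph{Symmetries.}
Having done this for all states of the given height, consider a symmetry $\theta\colon s\to s'$ between two of them. Let $e_1,e_2$ correspond to $e_1',e_2'$. A join of $e_1,e_2$ in their critical state is carried by $\theta$ to a join of $e_1',e_2'$. By (L1) and (L2) at smaller heights,
$$w(e_1',e_2')\;=\;\Phi(\theta^{e_2})\,w(e_1,e_2)\,\Phi(\theta^{e_1})^{-1}.$$
Together with~(\ref{eq:w}), this shows that $\Phi(e')^{-1}\Phi(\theta^e)\Phi(e)$ is the same for all corresponding $e,e'$. We define $\Phi(\theta)$ to be this element. Then (L2) holds by definition, and (L1) follows from (L1) at the targets. This completes the induction.

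\smallskip
Finally, $G$ acts by symmetries on an initial state for $Q$: let $\gamma$ send the $j$th copy of a constraint $a$ to the $j$th copy of $\gamma(a)$. By (L1), the labels of these symmetries form the required section. \qed
\end{proof}

\begin{example}[Cont.\ Ex.~\ref{ex:ring}]\label{ex:sep}
Suppose that a classical program turns $Q_p$ into $A_{p,p}$ for a prime $p$ outside its set $\pi$. The kernel $\Z_p$ has no non-trivial $\pi$-element, so $\Z_{p^2}\to\Z_p$ has a section, which is false. Thus every classical program disagrees with the program of Example~\ref{ex:ring} on $Q_p$ for all but finitely many primes $p$.
\end{example}

\section{Removing invariants and equivalences}\label{sec:pos}
\begin{theorem}\label{th:pos}
Let $\T$ be an effective task and $\pi$ a finite set of primes. Assume that each query in the domain of $\T$ belongs to a $\pi$-liftable pair in $\T$. Then $\T$ is solved by a pure classical program.
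\end{theorem}
The kernels involved may be arbitrarily large, whereas a rule creates only boundedly many variables. We first decompose the lifting of symmetries into steps of bounded size. We then give a classical interpreter that can perform such steps, and finally describe the code that it runs. Throughout this section, $N$ is a number with $N\geq(p^2)!$ for all $p\in\pi$.

\subsection{Towers of bounded extensions}\label{sec:tower}
Let $H\leq G$, let $L$ be a normal subgroup of $H$, and let $\psi\colon\tilde B\to B=H/L$ be a surjective homomorphism with $|\tilde B|\leq N$. Choose a set $R\ni1$ of representatives for the cosets $gH$, and write $g\cdot r$ for the representative of $grH$. Define
$$\hat G=\bigl\{(g,(b_r)_{r\in R})\in G\times\tilde B^R\;\bigm|\;\psi(b_r)=(g\cdot r)^{-1}grL\text{ for all }r\in R\bigr\},$$
with the product $(g,b)(g',b')=(gg',(b_{g'\cdot r}\,b'_r)_r)$. This is the standard induced extension inside a wreath product, and it maps onto $G$. On the preimage of $H$, the map $(g,b)\mapsto b_1$ is a homomorphism to $\tilde B$ that lifts $H\to B$. We call $\hat G\to G$ a \emph{bounded step}, and a composite of zero or more bounded steps a \emph{tower}.

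\begin{lemma}\label{lm:tower}
Let $\eta\colon E\to C$ be a surjective homomorphism whose kernel $K$ is a $\pi$-group. Let $H\leq G$, and let $\alpha\colon H\to C$ be a homomorphism. Then there is a tower $\hat G\to G$ such that, on the preimage $\hat H$ of $H$, the map $\hat H\to H\to C$ lifts to a homomorphism $\hat H\to E$.
\end{lemma}
\begin{proof}
We use lexicographic induction on $(|K|,|C|)$. After shrinking $C$ and $E$, we may assume that $\alpha$ is onto and, by (G2), that $K$ is nilpotent. The cases $K=1$ and $C=1$ are trivial. If $E$ has a normal subgroup $K'$ with $1<K'<K$, we lift first to $E/K'$ and then to $E$, by induction. So let $K$ be a minimal normal subgroup of $E$. It is an elementary abelian $p$-group with $p\in\pi$.

If $C$ is not a $p$-group, let $C'$ be a Sylow $p$-subgroup of $C$. Otherwise let $C'$ be a subgroup of index $p$. By induction we may replace $G$ by a tower over it, and $H$ by its preimage, so that $\alpha$ lifts to $E$ on $H'=\alpha^{-1}(C')$. Let
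$$D=\{(h,x)\in H\times E\mid\alpha(h)=\eta(x)\},$$
so that $D/K=H$. Lifts of $\alpha$ correspond to complements of $K$ in $D$. The lift on $H'$ gives a complement $U$ of $K$ in the preimage of $H'$. If $C$ is not a $p$-group, this preimage has index prime to $p$, and (G3) completes the proof.

Otherwise $E$ is a $p$-group, so $|K|=p$ and $[D:U]=p^2$. The intersection $U_0$ of the conjugates of $U$ has index at most $(p^2)!$ in $D$. Put $\tilde B=D/U_0$ and $B=D/U_0K$, which is a quotient of $H$. Since $U_0\cap K=1$, the group $D$ is the fibre product of $H$ and $\tilde B$ over $B$. The bounded step for $\tilde B\to B$ gives a homomorphism $\hat H\to\tilde B$ over $B$. Hence it gives a homomorphism $\hat H\to D$ over $H$, and we compose with $D\to E$. \qed
\end{proof}

\subsection{An interpreter that is confluent on all states}
Numbers are written with \texttt{0} and \texttt{s}. We need to generate code by rules that terminate from every configuration. The following is a version of an observation of Davis~\cite{dav}.

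\begin{lemma}\label{lm:gen}
Let $n\mapsto\ell_n$ be a total computable map to ground terms over a finite signature. There are finitely many single-headed simplification rules, each with a single user constraint as its body, that rewrite $\texttt{gen}(n)$ to $\texttt{spawn}(\ell_n)$ and admit no infinite derivation. They have no guards or local variables, and their heads are pairwise non-unifiable.
\end{lemma}
\begin{proof}
Such rules can simulate a counter machine that builds its output on a stack of terms, with one predicate for each instruction. The machine increases a counter $y$ until a fixed algorithm for $\ell_n$ halts within $y$ steps, and then builds $\ell_n$ from $n$ and $y$. The test and the building are primitive recursive. They can be programmed with loops whose own counters only decrease inside the loop, so they finish from any configuration. They clear their scratch counters when they start. Thus, from any configuration, the machine either stops or arrives at the start of the test with some values of $n$ and $y$, and in the latter case it stops because the algorithm is total. If a counter holds $\texttt{s}^k(t)$, where $t$ is neither \texttt{0} nor of the form $\texttt{s}(\cdot)$, the run is a prefix of the run with value $k$. \qed
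\end{proof}

The interpreter consists of these \emph{generator} rules and the rules below. Here \texttt{p} ranges over the input predicates, \texttt{q} over the output predicates, and \texttt{f} over all symbols of the task, with predicates also used as function symbols. The index \texttt{h} ranges over the surjections $\psi\colon\tilde B\to B$ with $|\tilde B|\leq N$, up to isomorphism. We write \texttt{Xs} for a sequence of distinct variables of the appropriate length, which is $|B|$ in rules 17 and 21.
{\small
\begin{verbatim}
 1 p(Xs) <=> item(I), base(in,I,p(Xs)), size(p(Xs)).
 2 item(I), item(J) ==> base(ne,I,J).
 3 size(f(X1,..,Xk)) <=> up(s(0)), size(X1), .., size(Xk).
 4 up(M) <=> tick(M), gen(M).
 5 tick(M) \ tick(M) <=> up(s(M)).
 6 spawn([t(D,C)|L]) <=> run(D,C,[]), spawn(L).

 7 run(D,[read(P)|C],S), base(P,X,Y) ==> run(D,C,[X,Y|S]).
 8 run(D,[get(P)|C],S), edge(s(D),P,X,Y) ==> run(D,C,[X,Y|S]).
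 9 run(D,[copy(M)|C],S) <=> nth(M,S,D,C,S).
10 nth(s(M),[_|L],D,C,S) <=> nth(M,L,D,C,S).
11 nth(0,[X|_],D,C,S) <=> run(D,C,[X|S]).
12 run(D,[ask|C],[X,X|S]) <=> run(D,C,S).
13 run(D,[open_f|C],[f(Xs)|S]) <=> run(D,C,[Xs|S]).
14 run(D,[new|C],S) <=> run(D,C,[X|S]).
15 run(s(D),[tell|C],[X,Y|S]) <=> X=Y, run(s(D),C,S).
16 run(s(D),[put(P)|C],[X,Y|S]) <=>
       edge(s(D),P,X,Y), run(s(D),C,S).
17 run(s(D),[lift_h(P,M)|C],[Xs|S]) <=>
       req_h(s(D),P,M,Xs), run(s(D),C,S).
18 run(0,[make_f|C],[Xs|S]) <=> run(0,C,[f(Xs)|S]).
19 run(0,[show(T,J)|C],[q(Xs)|S]) <=>
       q(Xs), live(T,J,q(Xs)), run(0,C,S).
20 run(0,[kill(T)|C],S) <=> dead(T), run(0,C,S).

21 req_h(D,P,s(M),Xs) \ req_h(D,P,s(M),Xs) <=> req_h(D,P,M,Xs).
22 live(T,J,A) \ live(T,J,A) <=> neg(A).
23 dead(T) \ live(T,J,A) <=> neg(A).
24 neg(q(Xs)), q(Xs) <=> true.
\end{verbatim}}
\noindent
For each $\psi$ there is also a simplification rule, the \emph{lifting rule}. It has head variables $X_\beta$ ($\beta\in B$) and local variables $Y_b$ ($b\in\tilde B$):
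$$\begin{array}{l}
\bigl\{\texttt{req\_h}(D,P,\texttt{0},(X_{\gamma\beta})_{\beta\in B})\bigr\}_{\gamma\in B}\quad\texttt{<=>}\\[1mm]
\quad\bigl\{\texttt{edge}(D,\texttt{over}(P),Y_b,X_{\psi(b)})\bigr\}_{b\in\tilde B},\;
\bigl\{\texttt{edge}(D,\texttt{mul}(P,c),Y_b,Y_{bc})\bigr\}_{b,c\in\tilde B}.
\end{array}$$
This is the only rule that chooses between symmetric alternatives when it creates variables. Rules whose symmetric matches give isomorphic results also appear in~\cite{bde}.

The \texttt{run} and \texttt{nth} constraints are called \emph{threads}. A thread has a \emph{level} \texttt{D}, \emph{code} \texttt{C} and a \emph{stack} \texttt{S}.

\begin{lemma}\label{lm:classical}
For every choice of the map $n\mapsto\ell_n$, the interpreter is a pure classical program.
\end{lemma}
\begin{proof}
\emph{Termination.}
Consider a derivation without failure from an arbitrary state $s$. We present states as multisets of atoms, solving equations by unification. Let $U$ be the set of all atoms of $s$ and their subterms, and let $\sigma$ be the substitution accumulated so far. A term is \emph{plain} if it belongs to $U\sigma$ or is a variable that does not occur in $U\sigma$.

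When two plain terms are equated and one of them is a variable outside $U\sigma$, we bind that variable, and $U\sigma$ is unchanged. Otherwise unification repeatedly binds a variable of $U\sigma$ to a term of $U\sigma$. Each such binding keeps $U\sigma$ closed under subterms and reduces its number of variables. In both cases plain terms remain plain.

By induction on the derivation, the following are always plain: the last two arguments of \texttt{base} and \texttt{edge}, the arguments \texttt{Xs} of \texttt{req\_h}, and the entries of the stacks and of the lists \texttt{L} in threads whose level is not \texttt{0}. These stacks and lists end in a plain term or in \texttt{[]}. The induction uses that no rule produces input constraints, and that \texttt{make\_f} is available only at level \texttt{0}, where \texttt{tell}, \texttt{put} and \texttt{lift\_h} are not. Thus only plain terms are equated, and $U\sigma$ changes only finitely often.

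Levels, code, counters and the arguments of \texttt{size}, \texttt{up}, \texttt{tick}, \texttt{spawn} and the generator contain only variables of $U\sigma$. So from some point on they are never instantiated, and we consider the derivation from that point.

Rules 1--3 fire finitely often. After that, the total number $m$ of \texttt{up} and \texttt{tick} constraints is constant. The set of arguments of \texttt{tick} never shrinks, so it has at most $m$ members over the whole derivation. Rule 5 moves a constraint from a member $t$ of this set to $\texttt{s}(t)$, so rules 4 and 5 fire finitely often. By Lemma~\ref{lm:gen}, the same then holds for the generator and rule 6.

Hence only finitely many levels occur, and we treat them in order of decreasing size. Suppose that finitely many edges of level $\texttt{s}(D)$ ever appear. Then each thread of level $D$ has finitely many immediate successors, and along a chain of successors the code, or the counter of \texttt{nth}, gets shorter. So finitely many threads of level $D$ appear, and they issue finitely many requests \texttt{req\_h}. Rule 21 decreases the counter of a request, and the lifting rules consume requests. So finitely many edges of level $D$ appear. Finally, rules 22--24 consume the finitely many \texttt{live} and \texttt{neg} constraints.

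\smallskip\noindent\emph{Local confluence.}
Two distinct redexes commute unless one removes a constraint that the other uses. The head of a single-headed rule unifies with no head of any other rule, and no rule removes a constraint matched by rule 2, 7 or 8. The remaining conflicts are between two instances of one of the rules 5 and 21--24, between rules 22 and 23, or between two instances of a lifting rule. In all but the last case, the two transitions remove equal multisets of constraints and add equal multisets.

Suppose that instances $(X_\beta)$ and $(X'_\beta)$ of a lifting rule share a constraint. Then there is $\delta\in B$ with $X'_\beta=X_{\delta\beta}$ for all $\beta$, so the two heads are equal as multisets. Choose $d$ with $\psi(d)=\delta$. The renaming $Y'_b\mapsto Y_{db}$ turns one body into the other.

In every conflict, then, the two resulting states are related by a bijection that moves only new identifiers and identifiers with unwatched predicates. Such a bijection fixes the global identifiers and preserves the pending tokens, so it is an isomorphism. Newman's Lemma gives confluence. \qed
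\end{proof}

\subsection{Plans}
We describe code in a more readable notation. A \emph{clause} has the form $\mathit{head}\Rightarrow\mathit{body}$. The head consists of atoms $\pr{in}(I,a)$, where $a$ is an input atom, atoms $\pr{ne}(I,J)$, and binary atoms over auxiliary \emph{labels} with variables as arguments. The body may have local variables, and consists of binary atoms, equations between variables, and requests $\pr{lift}_\psi(P,m,\bar x)$. A request counts as writing the labels $\texttt{over}(P)$ and $\texttt{mul}(P,c)$. The body of an \emph{output clause} consists instead of commands $\pr{kill}(\tau)$ and $\pr{show}(\tau,j,a)$, where $\tau$ and $j$ are numbers and $a$ is an output atom. A \emph{plan} is a finite list of clauses, with the output clauses last, in which all clauses that write a label precede all those that read it.

A clause is compiled into one thread. Its code fetches the head atoms by \texttt{read} and \texttt{get}, and checks term structure and repeated variables by \texttt{open\_f} and \texttt{ask}. It creates the local variables by \texttt{new}, and carries out the body by the corresponding instructions. Arguments are brought to the top of the stack by \texttt{copy}, their positions being known at compile time. If there are $k$ non-output clauses, they get the levels $k,\ldots,1$ in order, and the output clauses get level $0$. For each label $P$ and each level $1,\ldots,k$, we add a thread with code $\texttt{[get(}P\texttt{),put(}P\texttt{)]}$, so that every edge is copied once to each lower positive level. When these threads are started once, the body of each clause is executed once for each tuple of atom occurrences that matches its head.

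The \emph{size} of a query is its number of occurrences of predicate and function symbols. Up to renaming, there are finitely many queries of each size. List one representative $F$ of each query in the domain of $\T$, by increasing size and, within one size, by decreasing number of variables. Let $\#F$ be the position of $F$ in this list.

\begin{lemma}\label{lm:plan}
From $F$ one can compute an answer $A$ with $(F,A)\in\T$, and a plan with the following properties.
\begin{enumerate}
\item[(a)] However often it is started on a query $Q$, it equates only variables that it has created. It issues only commands $\pr{show}(\#F,\ldots)$ and $\pr{kill}(\tau)$ with $\tau<\#F$, and it issues none unless an instance of $F$ is a sub-multiset of $Q$.
\item[(b)] When started once on $F$, it kills every $\tau<\#F$. For a copy $A'$ of $A$ with new local variables, the commands $\pr{show}(\#F,j,a)$ that it issues are, apart from repetitions, exactly those where $a$ occurs at least $j\geq1$ times in $A'$.
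\end{enumerate}
\end{lemma}
\begin{proof}
Find a $\pi$-liftable pair $(F,A)$ by enumerating $\T$. Let $F=\{a_1,\ldots,a_m\}$. Let $G_0$ be the group of permutations $g$ of $\{1,\ldots,m\}$ for which some $\bar g\in G(F)$ satisfies $\bar g(a_i)=a_{g(i)}$ for all $i$. Then $g\mapsto\bar g$ is a homomorphism. Apply Lemma~\ref{lm:tower} to it and to the subgroup of Definition~\ref{def:lift}. We obtain a tower $G_l\to\cdots\to G_0$ and a homomorphism $\lambda\colon G_l\to E(F,A)$ over $G(F)$. Both can be found by search.

We describe the plan together with its run on $F$, in which the clauses are executed in order. A \emph{$G$-torsor} is a set with a simply transitive right action of $G$. A torsor $T$ of variables is \emph{stored} if there is exactly one atom $\pr{act}_g(t,tg)$ for each $t\in T$ and $g\in G$, and no other atom with these labels. We store a $G_i$-torsor for $i=0,\ldots,l$, using new labels each time.

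\smallskip\noindent\emph{The first torsor.}
We use the following clauses, in which $i$ and $i'$ range over $1,\ldots,m$, and $x$ over $\vars(F)$. The second is included for each $g\in G_0$.
\begin{eqnarray*}
\{\pr{in}(I_i,a_i)\}_i,\;\{\pr{ne}(I_i,I_{i'})\}_{i\neq i'}&\Rightarrow&\{\pr{pos}_i(t,I_i)\}_i,\;\{\pr{var}_x(t,x)\}_x\\
\{\pr{pos}_{g(i)}(t,I_i),\;\pr{pos}_i(t',I_i)\}_i&\Rightarrow&\pr{act}_g(t,t')
\end{eqnarray*}
They create one variable $t$ for each matching of $F$ with the query, and store these variables as a $G_0$-torsor. The atoms $\pr{var}_x(t,\theta_t(x))$ record the matching substitution $\theta_t$, and $\theta_{tg}=\theta_t\circ\bar g$.

\smallskip\noindent\emph{Orbits as variables.}
For a stored $G$-torsor $T$ and a finite left $G$-set $\Omega$, consider the following clauses. The second is included for all $g\in G$ and $\omega\in\Omega$.
\begin{eqnarray*}
\pr{act}_1(t,t)&\Rightarrow&\{\pr{val}_\omega(t,u_\omega)\}_{\omega\in\Omega}\\
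\pr{act}_g(t,t'),\;\pr{val}_\omega(t',u),\;\pr{val}_{g\omega}(t,u')&\Rightarrow&u=u'
\end{eqnarray*}
They produce one atom $\pr{val}_\omega(t,[t,\omega])$ for each $t$ and $\omega$, where the variables $[t,\omega]$ are subject to exactly the identifications $[tg,\omega]=[t,g\omega]$. In particular, $\omega\mapsto[t,\omega]$ is injective for each $t$. These are the only equations in the plan. They concern variables that no earlier clause reads, so they enable no further matches of earlier clauses.

\smallskip\noindent\emph{A bounded step.}
Let a $G$-torsor $T$ be stored, and let $\hat G$ be given by $H,L,\psi,R$ as in Section~\ref{sec:tower}. Apply the previous construction to $\Omega=G/L$, so that $[t,gL]$ stands for the subset $tgL$ of $T$. With a new label $P$, add the clause
$$\{\pr{val}_\beta(t,x_\beta)\}_{\beta\in B}\;\Rightarrow\;\pr{lift}_\psi\bigl(P,|L|-1,(x_\beta)_{\beta\in B}\bigr).$$
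Two elements $t,t'$ request the same tuple exactly when $tL=t'L$. So each tuple is requested $|L|$ times, and rule 21 produces exactly one copy of it with counter \texttt{0}. The tuples that come from one $H$-orbit $O\subseteq T$ form the head of one instance of the lifting rule. This rule therefore fires once for each $O$. It creates a $\tilde B$-torsor, with its action given by $\pr{mul}$, and a $\psi$-equivariant map $\pr{over}$ from this torsor to $O/L$.

Let $\hat T$ be the set of pairs $(t,(y_r)_{r\in R})$ in which $y_r$ lies over $trL$. Define
$$(t,y)\,(g,b)=\bigl(tg,(y_{g\cdot r}\,b_r)_r\bigr).$$
The condition on $\psi(b_r)$ in the definition of $\hat G$ says exactly that $y_{g\cdot r}\,b_r$ lies over $tgrL$, and the product of $\hat G$ makes this a right action. Given $(t,y)$ and $(t',y')$, there is a unique $g$ with $t'=tg$. Then $y_{g\cdot r}$ and $y'_r$ lie over the same $H$-orbit, and so determine a unique $b_r$. Hence $\hat T$ is a $\hat G$-torsor. It is stored by the following clauses, the second of which is included for each $(g,b)\in\hat G$.
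$$\begin{array}{l}
\{\pr{val}_{rL}(t,x_r),\,\pr{over}(y_r,x_r)\}_r\;\Rightarrow\;\pr{down}(v,t),\,\{\pr{comp}_r(v,y_r)\}_r\\[2mm]
\pr{down}(v,t),\,\pr{act}_g(t,t'),\,\pr{down}(v',t'),\\
\quad\{\pr{comp}_{g\cdot r}(v,y_r),\,\pr{mul}_{b_r}(y_r,y'_r),\,\pr{comp}_r(v',y'_r)\}_r\;\Rightarrow\;\widehat{\pr{act}}_{(g,b)}(v,v')
\end{array}$$
Clauses $\pr{down}(v,t),\pr{var}_x(t,u)\Rightarrow\widehat{\pr{var}}_x(v,u)$ pass on the matching substitutions.

\smallskip\noindent\emph{Output.}
Let $T$ be the stored $G_l$-torsor. Let $\Omega$ be the set of local variables of $A$, on which $G_l$ acts through $\lambda$, and create the variables $[t,\omega]$. Extend $\theta_t$ to $\Omega$ by $\theta_t(\omega)=[t,\omega]$. Then $\theta_{tg}=\theta_t\circ\lambda(g)$, so the multiset $\theta_t(A)$ does not depend on $t$. Choosing $t$ above the identical matching shows that it is a copy $A'$ of $A$ with new local variables. The last clause has the head $\pr{act}_1(t,t)$, $\{\pr{var}_x(t,x)\}_x$, $\{\pr{val}_\omega(t,\omega)\}_\omega$. Its body kills every $\tau<\#F$, and contains $\pr{show}(\#F,j,a)$ whenever $a$ occurs at least $j\geq1$ times in $A$. This gives (b).

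For (a), the second argument of a $\pr{val}$ atom is always a variable created by the plan, and no clause can be executed before the first one has been. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{th:pos}]
Give the plans of different representatives disjoint labels. Let $\ell_n$ list the levels and code of the threads of all plans for representatives of size $n$. The resulting interpreter is classical by Lemma~\ref{lm:classical}, so it suffices to follow one derivation from each query in the domain. After renaming, the query is a representative $F$, say of size $n$.

Rule 1 gives each constraint of $F$ a new variable as its name, and rule 2 produces one $\pr{ne}$ atom for each ordered pair of distinct names. Rule 3 produces $n$ copies of $\texttt{up}(1)$. Rules 4 and 5 then produce $\texttt{gen}(k)$ exactly $n-k+1$ times for $1\leq k\leq n$, and never for $k>n$. So the plan for $F$ is started exactly once. By Lemma~\ref{lm:plan}(a) and the disjointness of labels, the other plans do not disturb it, no query variable is bound, and there is no failure.

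Suppose that the plan for some $F'\neq F$ issues a command. Either $F'$ is smaller than $F$, or it has the same size and an instance of it lies in $F$. In the latter case $F$ arises from $F'$ by identifying variables. In both cases $\#F'<\#F$. Thus $\#F'$ is killed, and $\#F$ is not.

By Lemma~\ref{lm:plan}(b) and rules 22 and 23, the final state contains, for each output atom $a$, as many constraints $\texttt{live}(\cdot,\cdot,a)$ as there are copies of $a$ in $A'$. In every state of the derivation, the number of these \texttt{live} constraints equals the number of copies of $a$ minus the number of copies of $\texttt{neg}(a)$. By rule 24, the final state does not contain both $a$ and $\texttt{neg}(a)$. So its answer is $A'$. \qed
\end{proof}

\section{The power of invariants and equivalences}\label{sec:main}
\begin{theorem}\label{th:main}
Let $\T$ be an effective task in which all kernels $K(Q,A)$ are nilpotent. The following are equivalent.
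\begin{enumerate}
\item $\T$ is solved by a pure classical program.
\item $\T$ is solved by a classical program over some theory $\B$.
\item There is a finite set $\pi$ of primes such that each query in the domain belongs to a $\pi$-liftable pair in $\T$.
\end{enumerate}
\end{theorem}
\begin{proof}
Clearly 1 implies 2. Theorem~\ref{th:neg} and (G1) show that 2 implies 3, and Theorem~\ref{th:pos} shows that 3 implies 1. \qed
\end{proof}

With Example~\ref{ex:groups}, this settles all the winding tasks.
\begin{corollary}\label{co:ring}
Let $k$ be a computable function on the positive integers with positive values. Some classical program turns every $Q_n$ into $A_{n,k(n)}$ if and only if the numbers $\gcd(n,k(n))$ have only finitely many prime divisors in total.
\end{corollary}
For $k(n)=2$ and even $n$, the map $\Z_{2n}\to\Z_n$ has no section. So classical programs also go beyond the constructive transformations of~\cite{vdb}.

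The obstruction requires answers of a rather particular shape, as the next result shows. It needs no assumption about the decidability of the invariant.

\begin{corollary}\label{co:inv}
Let $\Pi$ be a terminating pure program that is confluent under an invariant $I$. Consider the queries over a finite signature whose initial states satisfy $I$, and assume that $\Pi$ gives an answer to each of them. Assume that there is a number $d$ such that each of these answers either has no local variables, or has no variable that occurs in more than $d$ of its constraints. Then some pure classical program gives the same answers to these queries.
\end{corollary}
\begin{proof}
Let $\pi$ be the set of primes that are at most $d$. Let $\T$ consist of the $\pi$-liftable pairs $(Q,A)$ such that some derivation of $\Pi$ from $Q$ has answer $A$. This task is effective, since $\Pi$ is pure and terminating. By Theorem~\ref{th:pos}, it suffices to show that $(Q,A)$ is $\pi$-liftable when $Q$ satisfies $I$ and $A$ is its answer.

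For $\gamma\in G(Q)$, also $\gamma(A)$ is an answer to $Q$. By confluence it equals $A$ up to renaming of local variables, so $E(Q,A)$ maps onto $G(Q)$. If $A$ has no local variables, the kernel is trivial and we are done. Otherwise, call a variable \emph{attached} if it is a query variable or is connected to one through constraints of $A$. Let $E'$ be the subgroup of $E(Q,A)$ that fixes all unattached variables. It still maps onto $G(Q)$. Suppose that $\varepsilon\in E'\cap K(Q,A)$ has prime order greater than $d$. If $\varepsilon$ fixes a variable, it permutes the at most $d$ constraints containing that variable, so it fixes each of them and all their variables. Hence $\varepsilon$ fixes all attached variables as well, which is a contradiction. \qed
\end{proof}

For equivalences, the simplest case of Theorem~\ref{th:main} is the one where all kernels are trivial.
\begin{corollary}\label{co:eq}
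An effective task whose answers have no local variables is solved by a classical program if and only if each query $Q$ in its domain has an acceptable answer that is left unchanged by $G(Q)$.
\end{corollary}

\begin{example}
The running example of~\cite{ck17,ck18} collects \texttt{item} constraints into a single list, and is confluent modulo the order of this list under an invariant. If the items are ground terms over a finite signature, $G(Q)$ is trivial, and a classical program can do the same job. If the items may be variables, exchanging two distinct ones changes every acceptable list, and no classical program exists.
\end{example}

\section{Conclusion}\label{sec:concl}
Confluence under an invariant is strictly more expressive than classical confluence, even when the classical program may use auxiliary predicates, propagation rules and arbitrary first-order built-ins. Proof methods such as that of~\cite{ck18} can therefore not be replaced in general by an answer-preserving transformation followed by the classical test. For effective tasks with nilpotent kernels, a classical program exists precisely when finitely many primes suffice to lift the symmetries of the queries.

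Three questions remain. For kernels that are not nilpotent, there is a gap between Theorem~\ref{th:neg}, which gives a group generated by $\pi$-elements, and Theorem~\ref{th:pos}, which needs a $\pi$-group. For programs with propagation rules, we do not know whether Theorem~\ref{th:neg} holds if confluence is required only of states without global identifiers, in which case joins of critical corners need not be stable under contexts. Finally, the programs of Theorem~\ref{th:pos} are extremely inefficient, and it would be interesting to know when an invariant can be removed at polynomial cost.

\begin{thebibliography}{99}
\bibitem{abd} Abdennadher, S.: Operational semantics and confluence of constraint propagation rules. In: CP 1997. LNCS 1330, pp.\ 252--266 (1997)
\bibitem{af} Abdennadher, S., Fr\"uhwirth, T.: On completion of Constraint Handling Rules. In: CP 1998. LNCS 1520, pp.\ 25--39 (1998)
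\bibitem{afm} Abdennadher, S., Fr\"uhwirth, T., Meuss, H.: Confluence and semantics of constraint simplification rules. Constraints 4(2), 133--165 (1999)
\bibitem{ak} Abiteboul, S., Kanellakis, P.C.: Object identity as a query language primitive. J.\ ACM 45(5), 798--842 (1998)
\bibitem{bt} Bergstra, J.A., Tucker, J.V.: Equational specifications, complete term rewriting systems, and computable and semicomputable algebras. J.\ ACM 42(6), 1194--1230 (1995)
\bibitem{bon} Bonchi, F., Gadducci, F., Kissinger, A., Soboci\'nski, P., Zanasi, F.: String diagram rewrite theory III: Confluence with and without Frobenius. arXiv:2109.06049 (2021)
\bibitem{bde} Boy de la Tour, T., Echahed, R.: A set-theoretic framework for parallel graph rewriting. arXiv:1808.03161 (2018)
\bibitem{cp} Campbell, G., Plump, D.: Confluence up to garbage. In: ICGT 2020. LNCS, pp.\ 20--37 (2020)
\bibitem{ck17} Christiansen, H., Kirkeby, M.H.: On proving confluence modulo equivalence for Constraint Handling Rules. Formal Aspects of Computing 29(1), 57--95 (2017)
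\bibitem{ck18} Christiansen, H., Kirkeby, M.H.: Confluence of CHR revisited: invariants and modulo equivalence. arXiv:1805.10438 (2018)
\bibitem{ck18b} Christiansen, H., Kirkeby, M.H.: Towards a constraint solver for proving confluence with invariant and equivalence of realistic CHR programs. arXiv:1808.08094 (2018)
\bibitem{dav} Davis, M.: A note on universal Turing machines. In: Automata Studies, pp.\ 167--175. Princeton University Press (1956)
\bibitem{dsbh} Duck, G.J., Stuckey, P.J., Garc\'{\i}a de la Banda, M., Holzbaur, C.: The refined operational semantics of Constraint Handling Rules. In: ICLP 2004. LNCS 3132, pp.\ 90--104 (2004)
\bibitem{dss} Duck, G.J., Stuckey, P.J., Sulzmann, M.: Observable confluence for Constraint Handling Rules. In: ICLP 2007. LNCS 4670, pp.\ 224--239 (2007)
\bibitem{book} Fr\"uhwirth, T.: Constraint Handling Rules. Cambridge University Press (2009)
\bibitem{gf} Gall, D., Fr\"uhwirth, T.: Confluence modulo equivalence with invariants in Constraint Handling Rules. arXiv:1802.03381 (2018)
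\bibitem{hup} Huppert, B.: Endliche Gruppen I. Springer (1967)
\bibitem{new} Newman, M.H.A.: On theories with a combinatorial definition of ``equivalence''. Annals of Mathematics 43(2), 223--243 (1942)
\bibitem{sq} Squier, C.C.: Word problems and a homological finiteness condition for monoids. J.\ Pure Appl.\ Algebra 49, 201--217 (1987)
\bibitem{sok} Squier, C.C., Otto, F., Kobayashi, Y.: A finiteness condition for rewriting systems. Theoret.\ Comput.\ Sci.\ 131(2), 271--294 (1994)
\bibitem{vdb} Van den Bussche, J., Van Gucht, D., Andries, M., Gyssens, M.: On the completeness of object-creating database transformation languages. J.\ ACM 44(2), 272--319 (1997)
\end{thebibliography}
\end{document}
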